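# A Dichotomy for Semialgebraic Top-Based Semantics on (0,1): Convergence Everywhere or Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular semantics for bipolar weighted argumentation is defined only on those graphs on which its iteration converges. We ask whether a semantics that diverges somewhere can still have a recognisable domain. We answer this for the aggregation function *top* of Mossakowski and Neuhaus, with weights in (0,1). The influence function may be any continuous semialgebraic function with values in (0,1) that increases strictly with the aggregate and returns the initial weight when the aggregate is zero. Such a semantics either converges on all graphs, or convergence is undecidable already on one fixed graph with algebraic weights. The first alternative holds exactly if the fixpoint equation has a unique solution on every graph. We also settle the borderline case of damped max-based semantics. It is known to converge everywhere for damping factors above 2. At factor 2, convergence for rational weights is $\Pi^0_1$-complete.

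## 1 Introduction

Bipolar weighted argumentation extends Dung's attack graphs [7] by supports and initial weights. Mossakowski and Neuhaus [11] observed that the usual semantics for such graphs are *modular*: an aggregation function condenses the degrees of the parents of an argument into one number, and an influence function uses this number to revise the initial weight. Acceptability degrees are the limits of repeated revision. On cyclic graphs the limits need not exist, so a semantics is a partial function.

The semantics of [11] that converge on all graphs are built on the aggregation function *top*, which compares the strongest supporter with the strongest attacker. Their guarantee needs an influence function of slope below 1/2. Several standard influence functions are steeper, and small slopes make a semantics reluctant to revise weights [13]. One might therefore hope to give up a few graphs, describe exactly which ones, and obtain a more responsive semantics in return. This suggests a question: *can a top-based semantics be properly partial and still have a decidable domain?*

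Our main contribution is a negative answer for all semialgebraic influence functions that satisfy the continuity, stability, reinforcement and resilience characteristics of [11], with algebraic weights in (0,1) (Theorem 1). A single divergent graph implies that the convergent graphs cannot even be enumerated. So does a single graph with two fixpoints. In that case, no effective list of checkable sufficient conditions covers all convergent graphs.

The theorem assumes no lower bound on the slope, and the semantics need not be able to amplify any difference between degrees. The proof runs a counter machine on ever smaller differences, which every influence function in our class permits. The main task is to turn an arbitrary failure of uniqueness into a subgraph that comes to rest exactly, and that an arbitrarily weak signal sets oscillating for ever.

The method also applies to damped max-based semantics, whose domain is $\mathbb R$. In [11], convergence is proved for damping factors $\delta>2$, while the worked example uses $\delta=2$. We show that for rational weights, convergence at $\delta=2$ is exactly as hard as the complement of the halting problem (Theorem 2).

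Section 2 fixes notation and states the dichotomy. Sections 3 and 4 prove its convergence and divergence parts. Section 5 treats particular semantics, Section 6 discusses related work, and Section 7 concludes. The simulation of counter machines is in the appendix.

## 2 Basic Concepts

We use the framework of [11].

**Definition 1 (Argumentation Graph).** A *weighted attack/support argumentation graph* (wasa) $\langle G,w\rangle$ consists of a square matrix $G$ over $\{-1,0,1\}$ and a vector $w$ of initial weights. Argument $j$ supports $i$ if $G_{ij}=1$, and attacks $i$ if $G_{ij}=-1$. A *source* is an argument without parents.

**Definition 2 (Top-Based Semantics).** An influence function $\iota$ determines the update
$$F_i(x)=\iota\Big(\max\big(\{0\}\cup\{x_j:G_{ij}=1\}\big)-\max\big(\{0\}\cup\{x_j:G_{ij}=-1\}\big),\ w_i\Big).$$
The *iteration* is $f^0=w$, $f^{t+1}=F(f^t)$. The wasa *converges* if $(f^t)$ does. A *fixpoint* of the wasa is a solution of $F(x)=x$.

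Unless stated otherwise, weights and degrees lie in (0,1).

**Definition 3 (Proper Influence Function).** A function $\iota:[-1,1]\times(0,1)\to(0,1)$ is *proper* if it is continuous, is strictly increasing in its first argument, and satisfies $\iota(0,w)=w$. It is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients.

Every influence function on [0,1] with the essential characteristics of [11] and *resilience* restricts to a proper one. For proper $\iota$, sources keep their weights. Moreover, for each wasa there is a compact interval $K\subset(0,1)$ containing all weights and all values of the $F_i$.

We use three standard facts [5].

- A first-order condition over the ordered field $\mathbb R$ with algebraic parameters has an algebraic solution if it has a real one (*transfer*).
- A semialgebraic function on an open set is $C^2$ on a dense open semialgebraic subset.
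- A nowhere dense semialgebraic subset of the plane meets all but finitely many horizontal lines in finite sets.

Algebraic numbers are given by defining polynomials and isolating intervals. All norms are maximum norms.

**Theorem 1.** *Let $\iota$ be proper and semialgebraic. For the top-based semantics with weights in (0,1), the following are equivalent.*

1. *Every wasa converges.*
2. *Every wasa has exactly one fixpoint.*
3. *Convergence of wasas with algebraic weights is decidable.*
4. *The convergent wasas with algebraic weights are recursively enumerable.*

*If these conditions fail, convergence is $\Pi^0_1$-hard on one fixed graph with algebraic weights, only three of which vary.*

The implications $1\Rightarrow3\Rightarrow4$ are trivial, and fixpoints exist by Brouwer's theorem. It remains to prove $2\Rightarrow1$, and to derive hardness from a wasa with two fixpoints.

## 3 Convergence

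Suppose that the arguments carry signs $\sigma_i=\pm1$, that supports join equal signs, and that attacks join opposite signs. We call such a signing *balanced*. The update is then monotone for the order
$$x\preceq x'\iff \sigma_ix_i\le\sigma_ix'_i\ \text{ for all } i.$$

Every wasa has a balanced *double cover*. It contains a positive and a negative copy of each argument, both with the original weight. Supports are drawn between copies of equal sign, and attacks between copies of opposite sign. Its update $T$ satisfies $T(x,x)=(F(x),F(x))$. This embedding and the following consequence are standard in monotone dynamics [16].

**Lemma 1.** *Let $\iota$ be proper. A wasa converges if its double cover has only one fixpoint.*

**Proof:** $T$ maps the box of vectors with entries in $K$ into itself. The orbits of the least and the greatest element of this box are monotone, so both converge to the unique fixpoint. The orbit $(f^t,f^t)$ lies between them. □

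This proves $2\Rightarrow1$.

## 4 Divergence

Throughout this section, $\iota$ is proper and semialgebraic, and some wasa has two fixpoints.

### 4.1 Triggers

We first locate a fixpoint from which arbitrarily small displacements can persist. The argument is the index argument of Dancer and Hess [6].

**Lemma 2.** *Let $T$ be a continuous $\preceq$-monotone self-map of a compact box with at least two fixpoints. After reversing the order if necessary, some fixpoint $y$ is a limit of points $z\ne y$ with $y\preceq z\preceq T(z)$.*

**Proof:** Suppose that this fails for both orders. The orbit of the least element converges to a least fixpoint $P$. By assumption, $P$ is isolated among the fixpoints. The remaining fixpoints thus form a compact set, which has a minimal element $Q$. Now $T$ maps the box $[P,Q]$ into itself and has exactly two fixpoints there.

For $0\le\tau\le1$, a fixpoint $z$ of $(1-\tau)P+\tau T$ in this box satisfies $P\preceq z\preceq T(z)$. So on a neighbourhood of $P$ that does not depend on $\tau$, the only such fixpoint is $P$. By homotopy invariance, the fixed point index of $T$ at $P$, relative to the box, equals that of a constant map, which is 1. The same holds at $Q$. But the indices of a self-map of a compact convex set sum to 1. □

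Since the iteration must start at $w$, we also have to be able to reach $y$. Cycles of supports are the obstacle.

A *ring* is a directed cycle of supports in which each member has no further parent, except possibly an attacking source of its own. Propagating a degree once around the ring defines its *return map* $h$. This map is continuous and strictly increasing, and its values lie in a compact subinterval of (0,1). Hence each orbit of $h$ converges monotonically to a fixpoint.

**Definition 4 (Trigger).** A *trigger* is a wasa together with a fixpoint $y$. It consists of sources and a nonempty set $V$ of other arguments. Each member of $V$ has at most one supporter and at most one attacker, and $V$ carries a balanced signing. We require:

- **(T1)** Arbitrarily close to $y$ there are vectors $z$, equal to $y$ on the sources, with $\sigma_iy_i<\sigma_iz_i\le\sigma_iF_i(z)$ for all $i\in V$.
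- **(T2)** One of the following holds:
  - (a) Every cycle of supports becomes a ring with only one fixpoint when its attackers are replaced by sources with their degrees in $y$.
  - (b) $V$ is a ring without attackers, and all signs are positive.

**Lemma 3.** *There is a trigger whose weights and fixpoint are algebraic.*

**Proof:** For a fixed graph and signing, Definition 4 is a first-order condition. By transfer, it suffices to find a real trigger.

*Step 1.* Suppose that some ring has two fixpoints. Then its return map has fixpoints $p<q$ such that one of $h(x)>x$, $h(x)<x$ and $h(x)=x$ holds throughout $(p,q)$.

If the last case holds and the ring has no attacker, it is a trigger of kind (b). Take for $y$ the fixpoint through $p$, and for $z$ the fixpoints through nearby larger values.

In all other cases we construct a wasa that has two fixpoints and no cycle of supports. Unroll the ring $m$ times into a path, and call its last argument the output. Choose an input source and a number $a$ as follows.

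- If $h(x)>x$ on $(p,q)$, the input is the start of the path, and $a=p$.
- If $h(x)<x$ on $(p,q)$, the input is the start of the path, and $a=q$.
- If $h(x)=x$ on $(p,q)$, the path starts with a source of weight $q$. The input is one attacker of the ring, shared by the $m$ copies of its target, and $a$ is its original weight.

Let $\varphi_m(e)$ be the final degree of the output when the input has weight $e$. This function is increasing in the first two cases and decreasing in the third.

Fix $p<p'<q'<q$. For every small $\varepsilon>0$ and all large $m$, one of the values $\varphi_m(a\pm\varepsilon)$ is at most $p'$, and the other is at least $q'$. In the first two cases this holds because orbits cross $(p,q)$ away from $a$. In the third, a weaker attacker keeps the orbit at or above $q$. A stronger one pushes the return map strictly below the identity on $[p,q]$, so the orbit falls below $p$.

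Let $\mu=(p'+q')/2$. An argument of weight $c$, supported by a source of weight $\mu$ and attacked with degree $x$, receives the degree $\iota(\mu-x,c)$. One such argument, with $c=a$, realises a strictly decreasing map $\psi$ with $\psi(\mu)=a$. Two in series, with weights $\mu$ and $a$, realise a strictly increasing one.

Choose $\psi$ with the same direction as $\varphi_m$. Feed the output into $\psi$, and let the result replace the input source. Since $\psi(p')$ and $\psi(q')$ lie on opposite sides of $a$, the increasing map $\Theta=\varphi_m\circ\psi$ satisfies
$$\Theta(p')\le p',\qquad \Theta(q')\ge q'$$
for large $m$. So $\Theta$ has two fixpoints, and they extend to fixpoints of the new wasa. Every cycle of this wasa uses the attack that leaves the output.

*Step 2.* We may now assume that we have a wasa $H$ with two fixpoints, and that either $H$ has no cycle of supports, or every ring has only one fixpoint.

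Apply Lemma 2 to the double cover of $H$, reversing all signs if necessary. This gives a fixpoint $y$ and a sequence of points $z\to y$. Pass to a subsequence along which $V=\{i:z_i\neq y_i\}$ is constant, as is a choice of strongest supporter and strongest attacker in $z$ for each argument that has them. By continuity, the chosen parents are also strongest in $y$.

Delete the edges that were not chosen, and turn each $i\notin V$ into a source of weight $y_i$. On $V$, the updates of $y$ and of the points $z$ are unchanged, which gives (T1). Condition (T2a) holds either because every ring has only one fixpoint, or because there are no cycles of supports. □

Write $\nu=|V|$. A trigger of kind (a) has the following property.

> $(*)$ Following supporters backwards from any $i\in V$, one stays in $V$ until, after fewer than $\nu$ steps, one reaches an argument attacked from $V$.

Indeed, every $i\in V$ has a parent in $V$, since otherwise $F_i(z)=y_i$, contrary to (T1). If $(*)$ failed, we would therefore find a cycle of supports that is not attacked from $V$. Its members have a common sign $\sigma$, and (T1) gives $\sigma y_i<\sigma z_i\le\sigma h(z_i)$ for its return map. The orbit of $z_i$ then converges to a second fixpoint, contrary to (T2a).

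### 4.2 Timers, Relays and Machines

We say that $u'$ *shadows* $u$ if it is given all outgoing edges of $u$. Under *top*, the children of $u$ then receive the larger of the two degrees.

A step sent along a long path may fade. Two fixpoints, however, let us delay a step of fixed size for as long as we like.

**Lemma 4.** *There is $\eta>0$ with the following property. For every algebraic $c\in(0,1)$ and every $N\ge1$, some acyclic wasa with algebraic weights contains an argument of degree $c$ at all times $t\le N$, and of degree $\iota(-\eta,c)$ afterwards.*

We call this argument a *$(c,N)$-timer*.

**Proof:** By transfer, some wasa with algebraic weights has algebraic fixpoints $x,x'$ with $\eta=x_j-x'_j>0$ for some $j$. Unfold it into layers $0,\dots,N$, each argument taking its parents from the preceding layer. Layer 0 consists of sources with weights $x$, and the other layers have the original weights. Layer $N$ then shows the original iteration $f^t$ for $t<N$, and shows $x$ for $t\ge N$.

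Do the same with $x'$. Add an argument of weight $c$, attacked by the last copy of $j$ in the first unfolding and supported by the last copy of $j$ in the second. Its aggregate is 0 before time $N$, and $-\eta$ from then on. □

A *relay* of weight $c$ that reads $u$ with threshold $b$ is supported by $u$ and by a source of weight $b$, and is attacked by another source of weight $b$. Its degree at time $t+1$ exceeds $c$ if $f^t_u>b$. Otherwise it is exactly $c$.

The next lemma is proved in the appendix. It does not need two fixpoints.

**Lemma 5.** *For every two-counter machine $M$ there are a graph $G$, an argument $v$, an algebraic $b\in(0,1)$, and algebraic weight vectors $w(n)$ with the following properties.*

- *$w(n)$ is computable from $n$, and only three entries depend on $n$.*
- *$\langle G,w(n)\rangle$ converges.*
- *$f^t_v>b$ for some $t$ if and only if $M$ halts on $n$. Every such $t$ is even and is at least the running time.*

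We call a time with $f^t_v>b$ a *pulse*.

### 4.3 Proof of Theorem 1

Take the trigger of Lemma 3. Replace each $i\in V$ by two copies $(i,0)$ and $(i,1)$. An edge from $j$ to $i$ inside $V$ becomes an edge from $(j,\pi)$ to $(i,1-\pi)$, for $\pi=0,1$. Sources feed both copies. The iteration now splits into two independent *threads*: the degree of $(i,\pi)$ at time $t$ belongs to thread $t+\pi \bmod 2$.

We fix a number $N$ below. Let $M$ be a two-counter machine with a $\Sigma^0_1$-complete halting set [10], modified to begin with $N+2$ idle steps. Add the wasa of Lemma 5, and add the following arguments for each $j\in V$.

- **(A)** Choose a rational $c_j<1$ with $\iota(-\eta,c_j)<y_j<c_j$, which exists by continuity. A $(c_j,N)$-timer attacks everything that a copy of $j$ attacks.
- **(B)** If $j$ is negative, a $(y_j,N+1)$-timer shadows both copies of $j$.
- **(C)** If $j$ is positive, add relays $r_{j,0},\dots,r_{j,\nu}$ of weight $y_j$. The first reads $v$ with threshold $b$. Each further one reads its predecessor with threshold $y_j$. Relay $r_{j,k}$ shadows $(j,k\bmod 2)$.

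*Claim 1. For suitable $N$, both copies of $V$ have exactly the degrees $y$ at time $N+2$.*

Up to that time the relays are at rest, and the two copies have the same degrees $x^t$. Put $\hat x^t=\max(x^t,y)$. In the proof of this claim, inequalities between vectors are the ordinary entrywise ones.

For a trigger of kind (b), we have $w\le y$ on $V$. Hence $\hat x^0=y$, and $x^t=y$ for $t\ge1$.

Consider kind (a). For $t\le N$, a support edge from $j\in V$ transmits $\hat x^t_j$, and an attack edge from $j$ transmits at least $c_j>y_j$. Let $R$ be the update of the trigger with all attackers frozen at $y$. It is increasing and fixes $y$. Therefore $\hat x^{t+1}\le R(\hat x^t)$, and
$$y\le\hat x^t\le R^t(\hat x^0).$$
The right-hand side does not depend on $N$. It converges to $y$ on each cycle of supports by (T2a), and hence on all of $V$.

So there is $N_0$, independent of $N$, such that for $N_0\le t\le N$, every $i$ attacked from $V$ has $x_i^{t+1}<y_i$. This is because the fixed surplus of its attacker outweighs the vanishing surplus of its supporter. Any other $i$ takes the value $y_i$ one step after its supporter $j$ satisfies $x_j\le y_j$. By $(*)$, the choice $N=N_0+\nu$ gives $x^{N+1}\le y$.

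At time $N+1$ the timers (A) have dropped, while the arguments (B) and (C) still have degree $y_j$. Every edge from $j$ thus transmits exactly $y_j$, and $x^{N+2}=y$.

*Claim 2. If $M$ does not halt on $n$, the wasa converges.*

From time $N+2$ on, the timers for $j$ lie strictly below $y_j$, and the relays stay at $y_j$. So both copies of $V$ remain at $y$. The timers are acyclic and become constant, and the machine converges by Lemma 5.

*Claim 3. If $M$ halts on $n$, the wasa diverges.*

A pulse at time $t$ raises $r_{j,k}$ at time $t+k+1$. Since $t$ is even, this affects only thread 1. Thread 0 stays at $y$ from time $N+2$ on.

Let $z$ be $y$, or a vector from (T1) so close to $y$ that each $z_j$ exceeds the final degrees of the timers for $j$. From time $N+2$ on, the following property is preserved along a thread:

> every edge from each $j\in V$ transmits a value $d$ with $\sigma_jd\ge\sigma_jz_j$.

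Indeed, by monotonicity the next degrees are $\succeq F(z)\succeq z$. For positive $j$, the additional parents can only raise the transmitted value. For negative $j$, they lie below $z_j$. In particular, the property always holds with $z=y$.

Now consider a pulse. For $\nu+1$ consecutive steps of thread 1, every positive $j$ transmits more than $y_j$. By strict monotonicity of $\iota$, every negative $i$ attacked from $V$ is below $y_i$ from the second of these steps on. By $(*)$, all negative $i$ are below $y_i$ at the last of them. (In kind (b), there are no negative arguments.)

At that step every transmitted value is strictly displaced from $y$ in the direction of its sign. So the property holds for some $z$ from (T1), and thread 1 stays $\succeq z$ for ever. The degree of $(i,0)$ therefore alternates between $y_i$ and values at distance at least $|z_i-y_i|>0$ from it.

Claims 2 and 3 reduce non-halting to convergence on a fixed graph. Hence condition 4 fails whenever condition 2 does. □

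## 5 Comparison of Top-Based Semantics

By Theorem 1, a small example suffices to prove undecidability. The next two influence functions are taken from [11]. Both are proper and semialgebraic.

**Example 1.** The *combined fractional* function is $(w+s)/(1+s)$ for $s\ge0$ and $w/(1-s)$ for $s\le0$. With *top*, it extends the weighted max-based semantics of [3] to bipolar graphs.

Let $a$ and $b$ have weights 0.02 and 0.01 and attack each other. Let $a$ support itself, and let a source of weight 0.05 support $b$. The update preserves each of the disjoint regions
$$\{x_a\le0.02,\ x_b\ge0.03\},\qquad\{x_a\ge0.05,\ x_b\le0.01\}.$$
By Brouwer's theorem, each contains a fixpoint. So convergence is undecidable for algebraic weights.

**Example 2.** With $k(s)=s^2/(1+s^2)$, the function *QMax* [12] is $w+(1-w)k(s)$ for $s\ge0$ and $w-wk(s)$ for $s\le0$.

Take the graph from [11] in which two arguments attack themselves and support each other, with weights 0.95 and 0.05. The difference of their degrees starts at 0.9. It evolves by a decreasing map, equal to $0.9-1.9k(s)$ for $s\ge0$, which sends 0.7 below 0.3 and 0.3 above 0.7. The graph diverges, so convergence is again undecidable for algebraic weights.

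*Damped max-based semantics* uses $\iota(s,w)=w+s/\delta$ on the domain $\mathbb R$. Its sigmoid variant is the conjugate under $\tanh$. Theorem 1 does not cover these, but its construction does.

**Theorem 2.** *Let $\delta$ be rational with $1<\delta\le2$. For rational weights, convergence is $\Pi^0_1$-hard under damped max-based semantics and under its sigmoid variant. For damped max-based semantics with $\delta=2$, it is $\Pi^0_1$-complete.*

**Proof:** We supply rational versions of the three ingredients of Section 4.3.

Let two arguments of weight 1/2 support themselves and attack each other. With opposite signs and $y=(\frac12,\frac12)$, they form a trigger. The points $z=(\frac12+e,\frac12-e)$ satisfy (T1) because $\delta\le2$. Property $(*)$ is immediate, and the map $R$ of Claim 1 is a contraction because $\delta>1$.

The same wasa has the second fixpoint $\big(\frac{\delta}{2\delta-2},\frac{\delta-2}{2\delta-2}\big)$. The first coordinates of the two fixpoints are positive and distinct, so the proof of Lemma 4 gives rational timers.

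In the proof of Lemma 5, every type has slope $1/\delta<1$, and all types and levels can be taken rational. Claims 1–3 now hold as before.

Multiplying all weights by a positive constant multiplies the iteration by that constant. We may therefore make all weights integer multiples of $\ln 2$. Since $\tanh(m\ln2)=(4^m-1)/(4^m+1)$ is rational, hardness passes to the sigmoid variant.

For the upper bound, let $\delta=2$. Then $F$ is non-expansive, and $\|f^t\|\le2\|w\|$ by induction. Every bounded orbit of a maximum-norm non-expansive self-map of $\mathbb R^m$ converges to a periodic orbit [9, Ch. 4]. We claim that $(f^t)$ diverges exactly if there are $t\ge0$, $p\ge1$ and a rational vector $x$ with
$$F^p(x)=x,\qquad 2\|f^t-x\|<\|F(x)-x\|.$$

Given such data, non-expansiveness bounds $\|f^{t+kp+1}-f^{t+kp}\|$ below by $\|F(x)-x\|-2\|f^t-x\|>0$ for all $k$. Conversely, a divergent iteration accumulates at a point of some period $p$ that is not a fixpoint. The solutions of $F^p(x)=x$ form a finite union of rational polyhedra, so a nearby rational solution will do. Divergence is therefore recursively enumerable. □

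| Influence function | Weights | Convergence with *top* | Reference |
|---|---|---|---|
| Euler-based | in $[0,1)$ | all graphs | [11] |
| combined fractional | algebraic, in (0,1) | $\Pi^0_1$-hard | Ex. 1 |
| QMax | algebraic, in (0,1) | $\Pi^0_1$-hard | Ex. 2 |
| linear($\delta$), $\delta>2$ | real | all graphs | [11] |
| linear(2) | rational | $\Pi^0_1$-complete | Thm. 2 |
| linear($\delta$), rational $1<\delta<2$ | rational | $\Pi^0_1$-hard | Thm. 2 |

*Table 1: Convergence of top-based semantics.*

The dichotomy does not hold for all modular semantics. Direct aggregation semantics (*sum* with linear($\delta$)) diverges on some graphs [11]. It converges exactly if the minimal polynomial of $w$ under $G/\delta$ has all its roots in the open unit disc, which is decidable for rational data.

Nor can one both drop resilience and insist on rational weights. Combine *top* with $w+s$ truncated to [0,1]. This diverges on the graph of Example 2 with weights 1 and 0. Yet every iteration with rational weights stays in a known finite set, so convergence is decidable.

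## 6 Related Work

Aggregation by the strongest parent goes back to [2, 3]. The closest work is [11], which proves convergence for *top* at slopes below 1/2 and divergence for every well-behaved *sum*-based semantics. Potyka [13] extends the convergence results by Lipschitz estimates. Alfano et al. [1] give conditions based on strongly connected components, and use monotonicity on balanced and anti-balanced graphs. Wang and Shen [17] obtain convergence on all graphs with bilateral semantics. We know of no earlier undecidability result for the convergence of top-based semantics.

Undecidability is well known for recurrent neural networks with saturated linear [15, 4] and sigmoidal [8] activation, and Potyka [14] relates neural networks to argumentation graphs. The simulation of a machine by a piecewise linear map in our appendix follows this tradition. Those constructions choose their connection weights freely and can amplify signals. Here edges are unweighted, duplicating a parent has no effect, and the update may be non-expansive, as it is at $\delta=2$. The trigger makes amplification unnecessary.

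The double cover is borrowed from monotone dynamics [16], and Lemma 2 is a form of the result of Dancer and Hess [6]. What we add is a way to choose such a fixpoint so that it can be reached exactly from the prescribed initial weights, and then disturbed in one thread only.

## 7 Conclusion and Future Work

For proper semialgebraic influence functions, a top-based semantics has a decidable domain over algebraic weights in (0,1) only if it is total. It is total exactly if its fixpoint equation always determines the degrees. For damped max-based semantics, the bound $\delta>2$ of [11] cannot be relaxed to $\delta\ge2$ without losing decidability.

Several questions remain open. We have not shown that rational weights suffice in Theorem 1, and we have not treated the extreme weights 0 and 1. It would be useful to decide, from a formula for $\iota$, which alternative holds. By condition 2, failure of totality is at least semi-decidable. Finally, our proof relies on the fact that *top* ignores weaker parents exactly, so product aggregation will need a different approach.

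## References

[1] G. Alfano, S. Greco, L. La Cava, F. Parisi, I. Trubitsyna. Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551, 2026.

[2] L. Amgoud, J. Ben-Naim. Evaluation of arguments from support relations: axioms and semantics. IJCAI 2016.

[3] L. Amgoud, J. Ben-Naim, D. Doder, S. Vesic. Acceptability semantics for weighted argumentation frameworks. IJCAI 2017.

[4] V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.* 62, 2001.

[5] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[6] E. N. Dancer, P. Hess. Stability of fixed points for order-preserving discrete-time dynamical systems. *J. reine angew. Math.* 419, 1991.

[7] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.

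[8] J. Kilian, H. T. Siegelmann. The dynamic universality of sigmoidal neural networks. *Inf. Comput.* 128, 1996.

[9] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.

[10] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[11] T. Mossakowski, F. Neuhaus. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685, 2018.

[12] N. Potyka. Continuous dynamical systems for weighted bipolar argumentation. KR 2018.

[13] N. Potyka. Extending modular semantics for bipolar weighted argumentation. arXiv:1809.07133, 2018.

[14] N. Potyka. Interpreting neural networks as quantitative argumentation frameworks. AAAI 2021.

[15] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.

[16] H. L. Smith. The discrete dynamics of monotonically decomposable maps. *J. Math. Biol.* 53, 2006.

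[17] Z. Wang, Y. Shen. Convergent semantics for weighted bipolar argumentation. AAAI 2026.

## A Proofs

**Lemma 5.** *Let $\iota$ be proper and semialgebraic. For every two-counter machine $M$ there are a graph $G$, an argument $v$, an algebraic $b\in(0,1)$, and computable algebraic weight vectors $w(n)$, with only three entries depending on $n$, such that $\langle G,w(n)\rangle$ converges. Moreover, $f^t_v>b$ for some $t$ if and only if $M$ halts on $n$, and every such $t$ is even and at least the running time.*

**Proof:** *Types.* A *type* is a point $(s,w)\in(0,\frac12)\times(\frac34,1)$ near which $\iota$ is $C^2$ and at which the *slope* $\lambda=\partial\iota/\partial s$ is positive. Its *level* is $\iota(s,w)>w$. By strict monotonicity, the types form a dense open semialgebraic subset of this rectangle.

For some $w$, all but finitely many points $(s,w)$ of the rectangle are types. Since $\iota(\cdot,w)$ rises by less than $\frac14$ on $(0,\frac12)$, there is a type $A$ with $\lambda_A<1$. Let $b$ be its level.

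The levels fill an open interval, so their differences include all small positive numbers. By density, there are types $H$, $L$ and $D$ with
$$\operatorname{level}(H)-\operatorname{level}(L)=s_D.$$
By transfer, all four types can be taken algebraic.

*Cells.* A *cell* of type $(s,w)$ is an argument of weight $w$ whose supporters have a common level $\beta$, and whose single attacker has level $\beta-s$. The level of a source is its weight. Unless specified otherwise, the attacker is a source. This is possible because $\beta>\frac34>s$.

The *signal* of a cell is the value it transmits minus its level. If the supporters carry small signals $x_1,x_2$ and the attacker carries a small signal $u$, the next signal of the cell is
$$\lambda\,(\max(x_1,x_2)-u)+O(x_1^2+x_2^2+u^2).$$
In particular, zero signals produce exactly zero.

To prescribe a small initial signal $\xi\ge0$, shadow the cell by an argument of weight $\text{level}+\xi$ that is attacked by a source of weight $\frac12$. At time 0 the shadow prevails, since the weight of the cell is below its level. From time 1 on, the shadow is below the level by a fixed margin, and has no effect while signals remain small. Every cell gets such a shadow, with $\xi=0$ by default.

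*Gates.* Take signals $x_1,x_2,u$ at level $b$. Feed $x_1,x_2$ through a cell of type $L$ and then one of type $H$. Feed $u$ through a cell of type $H$ and then one of type $L$. Let the first branch support, and the second attack, a cell of type $D$. Append $r\ge1$ cells of type $A$.

Both branches have slope $\lambda_H\lambda_L$. After $\ell=r+3$ steps, the last cell therefore carries, at level $b$, the signal
$$g\,(\max(x_1,x_2)-u)+O(x_1^2+x_2^2+u^2),\qquad g=\lambda_H\lambda_L\lambda_D\lambda_A^r.$$
Choose $r$ so that $\ell$ is even and $g\le\frac13$. A source of weight $b$ supplies the signal 0. From 0 and the operation $\max(x_1,x_2)-u$, one obtains identity, sum, difference, maximum and minimum.

*One machine step.* Let $M$ start with counters $(n,0)$, and let its halting state $q_h$ be absorbing. Use coordinates $U,X_1,X_2$, and $S_q$ for each state $q$. The *code* of a configuration has $U=1$, the counter values in $X_1,X_2$, and $S_q=1$ for the current state, with all other $S_q=0$. Put
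$$B_1(X)=\min(U,\max(4X-U,0)),\qquad B_0(X)=U-B_1(X).$$
For each state $q$ and each pattern $e\in\{0,1\}^2$ of nonzero counters, put
$$I_{q,e}=\min\big(B_1(S_q),B_{e_1}(X_1),B_{e_2}(X_2)\big).$$
Let $d_j(q,e)\in\{-1,0,1\}$ be the change of counter $j$, and write $(q,e)\to p$ if the next state is $p$. Define $\Phi$ by
$$U'=U,\qquad X_j'=X_j+\sum_{q,e}d_j(q,e)I_{q,e},\qquad S_p'=\sum_{(q,e)\to p}I_{q,e}.$$

Suppose that $U>0$ and that $z/U$ is within $\Delta\le\frac14$ of a code. Then the appropriate $I_{q,e}$ equals $U$, and all others vanish. Hence $\Phi(z)/U$ is within $\Delta$ of the next code.

Write $\Phi$ as a layered circuit of gates, of depth $d$, and identify its outputs with its inputs. Give these cells the initial signals $z^0=U_0x^0$. Here $x^0$ is the initial code, and $U_0=c/(n+1)^3$ for a small rational $c>0$. Only the shadows for $U$, $X_1$ and the initial state depend on $n$.

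A single wave of signals now circulates, and all signals outside it are exactly zero. The ideal gates are Lipschitz and positively homogeneous. So, while signals are small, the input signals $z^k$ at time $kd\ell$ satisfy
$$z^{k+1}=g^d\big(\Phi(z^k)+e^k\big),\qquad\|e^k\|\le C\|z^k\|^2,$$
with $C$ independent of $n$ and $k$. All signals during round $k$ are $O(\|z^k\|)$.

*Errors.* Let $x^k$ be the code after $k$ steps. Its entries are at most $m_k=n+k+1$. Let $U_k$ be the $U$-coordinate of $z^k$, and put $\Delta_k=\|z^k/U_k-x^k\|$, so that $\Delta_0=0$.

Suppose that $U_k>0$ and $\Delta_k\le\frac14$. Then $\|z^k\|\le2m_kU_k$, and hence
$$\varepsilon_k:=\|e^k\|/U_k\le4Cm_k^2U_k.$$
If $\varepsilon_k\le\frac12$, it follows that $0<U_{k+1}\le U_k/2$ and
$$\Delta_{k+1}\le\Delta_k+2\varepsilon_k\big(1+\|\Phi(z^k)\|/U_k\big)\le\Delta_k+32Cm_k^3U_k.$$
Since $m_k\le(n+1)(k+1)$, the bound $U_k\le2^{-k}U_0$ gives $m_k^3U_k\le c(k+1)^32^{-k}$, which is summable.

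For sufficiently small $c$, independent of $n$, induction therefore shows that $\varepsilon_k\le\frac12$ and $\Delta_k\le\frac14$ for all $k$, and that all signals stay as small as required. They also tend to zero, so the wasa converges.

*Output.* Attach to the inputs a layered circuit of some depth $d'$ for $2S_{q_h}-U$, and let $v$ be its last cell. At the even time $(kd+d')\ell$, its signal is
$$g^{d'}\big(2z^k_{S_{q_h}}-U_k\big)+O(\|z^k\|^2).$$
At all other times it is zero. The bracket is at most $-U_k/2$ before the machine halts, and at least $U_k/2$ once it has halted. For small $c$, the error term cannot change the sign. This gives the stated behaviour of $f^t_v$. □
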